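# Deep neural network approximations for unstable Monte Carlo algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most proofs that deep artificial neural networks (DNNs) approximate solutions of partial differential equations (PDEs) without the curse of dimensionality emulate a Monte Carlo scheme. Grohs, Jentzen, and Salimova formulated an abstract version of this argument which also admits exponentially unstable schemes. We ask how much instability DNNs can actually tolerate, and we answer this for Kolmogorov PDEs with smooth, DNN-approximable coefficients. It suffices that at each point either the expansion rate of the flow is at most logarithmic in the dimension, or Hörmander's condition of a fixed order holds with an inverse polynomial constant. Neither bound can be relaxed. Beyond this threshold there are PDEs which the Monte Carlo Euler method solves at polynomial cost, but whose solutions require DNNs of superpolynomial, and even exponential, size. In particular, the abstract theorem is false in its stated generality. The positive result rests on a gradient estimate under Hörmander's condition whose constants are polynomial in the dimension.

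**Contents**

1. Introduction
2. DNN approximations for weakly stable schemes
3. Gradient estimates with polynomial constants
4. Kolmogorov PDEs

## 1 Introduction

DNNs have become a standard tool for the numerical treatment of high-dimensional PDEs (cf., e.g., [11]). Many theorems support this practice. They show that the solutions of certain PDEs can be approximated by DNNs whose size is polynomial in the dimension $d$ and in the reciprocal of the accuracy $\varepsilon$ (cf., e.g., [6, 7, 14, 18] and the overview in [16]). The usual proof freezes the randomness in a Monte Carlo scheme and replaces the coefficients of the PDE by DNNs.

Grohs, Jentzen, and Salimova [8] proposed to turn this argument into a principle. Their Theorem 2.3 concerns schemes $Y_n=f_{N,d}(Z_{n-1},Y_{n-1})$, $n\le N$. It asserts that if such a scheme converges without the curse of dimensionality and DNNs approximate its steps efficiently, then DNNs approximate its limit efficiently. The steps only have to be Lipschitz continuous with some constant $\mathfrak C\ge1$, rather than $1+\mathfrak C/N$. The statement therefore covers schemes which magnify perturbations exponentially, such as the Euler scheme for a drift whose Lipschitz constant grows like a power of $d$. The results for concrete PDEs exclude this situation. This suggests the following question.

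*How unstable may the dynamics behind a Monte Carlo scheme be, if DNNs are to inherit its efficiency?*

We answer this question for the Kolmogorov PDEs

$$\partial_tu_d=\langle b_d,\nabla u_d\rangle+\tfrac12\operatorname{Trace}(\sigma_d\sigma_d^*\nabla^2u_d),\qquad u_d(0,\cdot)=\varphi_d. \tag{1.1}$$

The statement needs some notation. Vectors carry the Euclidean norm, and matrices and derivatives carry the operator norm. As in [8], a DNN $\Phi$ is a finite sequence of affine maps between spaces $\mathbb R^{l_0},\dots,\mathbb R^{l_L}$. It has $\mathcal P(\Phi)=\sum_kl_k(l_{k-1}+1)$ parameters, and its realization $\mathcal R(\Phi)$ alternates these maps with the componentwise rectifier. Depth and weights are unrestricted.

Let $\varphi_d\colon\mathbb R^d\to\mathbb R$, and let $b_d$ and the columns $\sigma_{d,1},\dots,\sigma_{d,d}$ of $\sigma_d$ be smooth vector fields on $\mathbb R^d$. We call $(b_d,\sigma_d,\varphi_d)_{d\in\mathbb N}$ an *admissible family* if for every $k\in\mathbb N$ there is $\kappa\ge1$ such that for all $d\in\mathbb N$, $R\ge1$, $\varepsilon\in(0,1]$:

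- **(A1)** $\langle x,b_d(x)\rangle$ and $\sum_i\|\sigma_{d,i}(x)\|^2$ are at most $\kappa(d^\kappa+\|x\|^2)$ for all $x\in\mathbb R^d$.
- **(A2)** On $[-R,R]^d$, the function $|\varphi_d|$, the Lipschitz constant of $\varphi_d$, and the derivatives of orders $0,\dots,k$ of $b_d$ and the $\sigma_{d,i}$ are bounded by $\kappa(dR)^\kappa$.
- **(A3)** Each of $\varphi_d$, $b_d$, $\sigma_{d,i}$ is within $\varepsilon$, uniformly on $[-R,R]^d$, of the realization of a DNN with at most $\kappa(dR/\varepsilon)^\kappa$ parameters.

We set $u_d(t,x)=\mathbb E[\varphi_d(X_t)]$, where $dX=b_d(X)\,dt+\sigma_d(X)\,dW$ and $X_0=x$. This is the at most polynomially growing viscosity solution of (1.1) (cf. [9, Section 4]). For a time horizon $T$, the Monte Carlo Euler approximation $\mathcal M_{d,N}(x)$ is the mean of $\varphi_d$ over the endpoints of $N$ independent Euler paths, started at $x$, with $N$ steps of size $T/N$.

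Next fix $r\in\mathbb N_0$ and drop the index $d$. Let $[U,V]=(DV)U-(DU)V$ and $\sigma_0=b-\frac12\sum_{i=1}^d(D\sigma_i)\sigma_i$. The *expansion rate* and the *Hörmander constant of order $r$* at $x$ are

$$\Lambda(x)=\max_{\|\xi\|=1}\Big(\langle\xi,Db(x)\xi\rangle+\tfrac12\sum_{i=1}^d\|D\sigma_i(x)\xi\|^2\Big),\qquad \mathcal H(x)=\min_{\|\xi\|=1}\Big(\sum_V\langle\xi,V(x)\rangle^2\Big)^{1/2}.$$

Here $V$ runs through the brackets $[\sigma_{j_l},[\dots,[\sigma_{j_1},\sigma_i]\dots]]$ with $0\le l\le r$, $1\le i\le d$, and $0\le j_1,\dots,j_l\le d$.

**Theorem 1.1.** *Let $T\in(0,\infty)$, $r\in\mathbb N_0$, $(S_d)_{d\in\mathbb N}\subseteq[1,\infty)$, and let $\mathbb K$ be the set of admissible families which satisfy for all $d\in\mathbb N$, $x\in\mathbb R^d$ that*

$$\min\{\exp(\Lambda_d(x)),\,1/\mathcal H_d(x)\}\le S_d. \tag{1.2}$$

*Then the following statements are equivalent.*

*(i) There is $c>0$ with $S_d\le cd^c$ for all $d$.*

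*(ii) For every family in $\mathbb K$ there are $c>0$ and DNNs $\Psi_{d,\varepsilon}$, $d\in\mathbb N$, $\varepsilon\in(0,1]$, with*
$$\mathcal P(\Psi_{d,\varepsilon})\le cd^c\varepsilon^{-c}\qquad\text{and}\qquad\sup_{x\in[0,1]^d}|u_d(T,x)-\mathcal R(\Psi_{d,\varepsilon})(x)|\le\varepsilon.$$

*(iii) For every family in $\mathbb K$ there are $c>0$ and DNNs $\Psi_d$ with $\mathcal P(\Psi_d)\le cd^c$ and $\|u_d(T,\cdot)-\mathcal R(\Psi_d)\|_{L^1([0,1]^d)}\le\frac1{100}$.*

*Moreover, if (i) fails, then (iii) fails for a family with constant matrices $\sigma_d$ which satisfies (1.2) even with $\max$ in place of $\min$, and for which there is $c>0$ such that*

$$\big(\mathbb E|u_d(T,x)-\mathcal M_{d,N}(x)|^2\big)^{1/2}\le c\,d\,N^{-1/4}\qquad(d,N\in\mathbb N,\ x\in[0,1]^d). \tag{1.3}$$

We comment briefly on the statement. If nothing is assumed about the noise, then $\Lambda_d=O(\log d)$ is the exact limit. If nothing is assumed about the expansion, then $\mathcal H_d\ge d^{-O(1)}$ is the exact limit. Since (1.2) is pointwise, noise is needed only where the flow expands quickly.

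For example, let $x=(q,p)$ and let unit noise act on $p$ alone. The brackets of order one show that a polynomial bound in (1.2) holds at every point where the derivative of the $q$-part of the drift with respect to $p$ has a polynomially bounded inverse and $Db_d$ is polynomially bounded. The Lyapunov exponents may then be as large as any power of $d$.

Earlier results do not reach this regime. The Lipschitz constants in [14], [8, Theorem 4.5], and [6] are independent of $d$. The multilevel estimate in [12] is exponential in the Lipschitz constant. The closest result we know is due to Reisinger and Zhang [18]. They allow polynomial Lipschitz constants, but their monotonicity hypothesis bounds $\Lambda_d$ uniformly in $d$. These works need less smoothness than we do, and we do not optimize our exponents. The necessity of (i) is a statement about the class $\mathbb K$, not about each of its members.

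The last part of Theorem 1.1 is incompatible with [8, Theorem 2.3], and Corollary 4.3 gives an explicit counterexample. The proof in [8] uses the inequality $1+\alpha+\dots+\alpha^{n-1}\le e^\alpha$ from [8, Lemma 2.1], which fails for $\alpha=1$, $n=3$. Our example does not contradict the PDE results of [8]. All references to [8] are to the arXiv version of August 2019.

The main analytic tool is a quantitative form of Hörmander's theorem. Suppose that $d$, $1/\mathcal H$, and the coefficients with their first $2r+2$ derivatives are bounded by $M\ge2$. Then the transition semigroup satisfies

$$\|\nabla P_tf\|_\infty\le(M/\min\{t,1\})^{c}\,\|f\|_\infty,$$

where $c$ depends on $r$ alone (Corollary 3.8). Such bounds are classical in fixed dimension [15], and quantitative versions in other parameters can be found in [5, 19]. We are not aware of an earlier bound that is polynomial in $d$ for general vector fields.

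Several of our techniques are borrowed. We bound the Malliavin matrix through a stochastic Taylor expansion as in [15], and we regularize its inverse as in [10]. To pass from one direction to all directions at polynomial cost, we adapt the log-determinant argument known from linear bandits [1]. The telescoping sum in Section 2 is standard in weak error analysis [3]. The use of the Vapnik–Chervonenkis (VC) dimension for uniform sampling and for lower bounds goes back to [4] and [20], respectively. Drifts which are switched by a clock variable appear in [9].

Section 2 contains a transfer result which needs no pathwise stability. Section 3 proves the gradient estimates. Section 4 combines the two, constructs the counterexamples, and deduces Theorem 1.1.

## 2 DNN approximations for weakly stable schemes

The goal of this section is Theorem 2.4. Its proof uses the elementary calculus in Lemma 2.2 and the VC bound in Lemma 2.3.

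### 2.1 Network calculus

**Definition 2.1.** For $f\colon\mathbb R^d\to\mathbb R^k$, let $\mathcal U(f)$ be the least $U\in\mathbb N_0$ for which there are affine maps $a_1,\dots,a_{U+1}$ with

$$f(x)=a_{U+1}(x,y_1,\dots,y_U),\qquad y_j=\max\{0,a_j(x,y_1,\dots,y_{j-1})\}\in\mathbb R.$$

If there is no such $U$, let $\mathcal U(f)=\infty$. We call such a representation a *circuit with $U$ neurons*, and the coefficients of the $a_j$ its *weights*.

**Lemma 2.2.**

*(a) $\mathcal U$ vanishes on affine maps and is subadditive under sums, compositions, and the formation of tuples.*

*(b) Every DNN satisfies $\mathcal U(\mathcal R(\Phi))\le\mathcal P(\Phi)$. Every $f\colon\mathbb R^d\to\mathbb R^k$ with $\mathcal U(f)\le U$ is realized by a DNN with at most $(U+1)(2d+k+U+1)^2$ parameters.*

*(c) Let $a,\ell\ge1$ and $\delta\in(0,1]$. An $\ell$-Lipschitz function on $[-a,a]$, extended by constants, can be approximated uniformly within $\delta$ with $O(a\ell/\delta)$ neurons. The product on $[-a,a]^2$ can be approximated within $\delta$ with $O(a^2/\delta)$ neurons. The projection onto $[-a,a]^d$ is represented with $2d$ neurons.*

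*Proof of Lemma 2.2.* Item (a) and the first claim in (b) follow from the definition. For the second claim, let the $j$-th hidden layer hold the positive and negative parts of $x$ together with $y_1,\dots,y_j$. For (c), use piecewise linear interpolation and $4xy=(x+y)^2-(x-y)^2$. ∎

We need three standard facts (cf. [2, Theorems 8.4, 3.7, and 4.3]).

- **(V1)** Suppose a family of sets is indexed by $k$ real parameters, and membership can be decided with $t$ arithmetic operations and comparisons. Then its VC dimension is at most $4k(t+2)$.
- **(V2)** A family of VC dimension at most $V$ cuts out at most $(m+1)^V$ subsets of an $m$-point set.
- **(V3)** For such a family and $m$ independent samples, the probability that the empirical frequency of some set differs from its probability by at least $\eta$ is at most $4(2m+1)^Ve^{-m\eta^2/8}$.

**Lemma 2.3.** *Let $f_\theta\colon\mathbb R^d\to\mathbb R$ be the circuit with $U$ neurons and weight vector $\theta$. The sets $\{x:f_\theta(x)>\frac12\}$, indexed by $\theta$, have VC dimension $O((d+U)^4)$. So do the sets $\{\theta:f_\theta(x)>s\}$, indexed by $(x,s)$.*

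*Proof of Lemma 2.3.* In both cases (V1) applies with $k,t=O((d+U)^2)$. ∎

### 2.2 A transfer result

**Theorem 2.4.** *There is an absolute constant $c$ with the following property. Let $d,N,U\in\mathbb N$, $B\ge1$, $\ell,\delta>0$, $\varepsilon\in(0,1]$. Let $Q$ be a Markov kernel on $\mathbb R^d$, and let $g\colon\mathbb R^d\to[-B,B]$ satisfy*

$$\operatorname{Lip}(Q^kg)\le\ell\qquad(0\le k<N). \tag{2.1}$$

*Let $\mathbf g$ be a circuit with $U$ neurons and $\|g-\mathbf g\|_\infty\le\varepsilon$. Let $\mathbf f\colon\mathbb R^d\to\mathbb R^d$ be a circuit with $U$ neurons and random weights such that $|Qf(x)-\mathbb E f(\mathbf f(x))|\le\delta\operatorname{Lip}(f)$ for all $x$ and all bounded Lipschitz functions $f$. Then there is $\Psi\colon\mathbb R^d\to\mathbb R$ with*

$$\mathcal U(\Psi)\le(2dNUB/\varepsilon)^c\qquad\text{and}\qquad\|Q^Ng-\Psi\|_\infty\le N\ell\delta+2\varepsilon.$$

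*Proof of Theorem 2.4.* Let $\tilde Qf(x)=\mathbb Ef(\mathbf f(x))$. The identity

$$Q^N-\tilde Q^N=\sum_{k=0}^{N-1}\tilde Q^{N-1-k}(Q-\tilde Q)Q^k$$

and (2.1) give $\|Q^Ng-\tilde Q^N\mathbf g\|_\infty\le N\ell\delta+\varepsilon$.

Let $\mathbf f_1,\dots,\mathbf f_N$ be independent copies of $\mathbf f$, and let $F=\mathbf g\circ\mathbf f_N\circ\dots\circ\mathbf f_1$. This is a random circuit with $(N+1)U$ neurons and values in $[-2B,2B]$, and $\mathbb EF(x)=\tilde Q^N\mathbf g(x)$. By Lemma 2.3 and (V3), there are realizations $F_1,\dots,F_m$ of $F$, with $m$ polynomial in $dNUB/\varepsilon$, such that

$$\Big|\mathbb P(F(x)>s)-\frac1m\sum_{i=1}^m1_{\{F_i(x)>s\}}\Big|\le\frac\varepsilon{4B}\qquad(x\in\mathbb R^d,\ s\in\mathbb R).$$

Integration over $s\in[-2B,2B]$ shows that $\Psi=\frac1m\sum_iF_i$ is uniformly within $\varepsilon$ of $\tilde Q^N\mathbf g$. Finally, $\mathcal U(\Psi)\le m(N+1)U$. ∎

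Steps with Lipschitz constant $1+\mathfrak C/N$ give (2.1) with $\ell=e^{\mathfrak C}\operatorname{Lip}(g)$. However, (2.1) concerns only expectations. It can hold with a moderate $\ell$ even when individual paths separate exponentially fast.

## 3 Gradient estimates with polynomial constants

In this section we verify (2.1) for diffusions (Corollary 3.7). This follows from the one-step estimates in Proposition 3.6. These in turn use the bound on the Malliavin matrix in Proposition 3.5, which we prepare in Lemmas 3.2–3.4.

**Setting 3.1.** Let $r\in\mathbb N_0$, $d\in\mathbb N$, and $M\ge\max\{d,2\}$. Let $b,\sigma_1,\dots,\sigma_d\in C_b^\infty(\mathbb R^d,\mathbb R^d)$ have derivatives of orders $0,\dots,2r+2$ bounded by $M$. Let $X$ be the associated diffusion started at $x$, and let $P_tf(x)=\mathbb Ef(X_t)$. Put

$$J_t=\partial_xX_t,\qquad K_t=J_t^{-1},\qquad G_t=K_t\sigma(X_t),\qquad\Gamma_t=\int_0^tG_sG_s^*\,ds.$$

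This setting is in force throughout the section. The letter $c$ denotes constants which depend only on $r$ and may change from line to line. A number $\tau>0$ is *small* if $\tau\le M^{-c}$ for a sufficiently large such $c$. Since $M\ge\max\{d,2\}$, factors such as $c(d+1)^c$ can be absorbed into $M^c$.

The function $\Lambda$ is $M^c$-Lipschitz. So is $\mathcal H$, because there are at most $M^c$ brackets and each of them is $M^c$-Lipschitz.

Let $W^0_t=t$, and let $\mathbb D$ be the Malliavin derivative. For $1\le j\le d$ and a vector field $V$, put

$$A_j=D\sigma_j,\quad A_0=Db-\sum_{j=1}^dA_j^2,\quad\mathcal L_jV=[\sigma_j,V],\quad\mathcal L_0V=[\sigma_0,V]+\tfrac12\sum_{j=1}^d\mathcal L_j^2V.$$

We use the following standard identities (cf. [17, Sections 2.2–2.3]), valid for $s\le t$ and $V\in C_b^\infty$:

$$dJ=Db(X)J\,dt+\sum_{j=1}^dA_j(X)J\,dW^j,\qquad dK=-\sum_{j=0}^dKA_j(X)\,dW^j,\qquad\mathbb D_sX_t=J_tG_s, \tag{3.1}$$

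$$d\big(KV(X)\big)=\sum_{j=0}^dK(\mathcal L_jV)(X)\,dW^j. \tag{3.2}$$

For finite $q$ we write $\|\cdot\|_q$ for the norm in $L^q(\mathbb P)$.

### 3.1 A priori bounds

**Lemma 3.2.** *For small $\tau$, $0\le s,t\le\tau$, and $1\le j\le d$, it holds that*

$$\Big\|\sup_{u\le\tau}\big(\|X_u-x\|+\|J_u-I\|+\|K_u-I\|\big)\Big\|_{24}\le M^c\tau^{1/2},\qquad\|G_t\|_8+\|\mathbb D_s^jG_t\|_8\le M^c.$$

*Proof of Lemma 3.2.* Let $2\le q\le24$. Let $\Xi$ be an Itô process on $[s,\tau]$ with values in a Euclidean space, whose $d+1$ coefficients have norm at most $M^c(\|\Xi_u\|+\phi_u)$. The constants in the Burkholder–Davis–Gundy inequality for Euclidean norms do not depend on the dimension. Hence

$$\big\|\sup\nolimits_u\|\Xi_u\|\big\|_q\le\|\Xi_s\|_q+M^c\tau^{1/2}\Big(\big\|\sup\nolimits_u\|\Xi_u\|\big\|_q+\sup\nolimits_u\|\phi_u\|_q\Big).$$

For small $\tau$, the first term in the bracket can be absorbed after localization.

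Apply this with $s=0$, $\phi=1$, and $q=24$ to $X-x$, $J-I$, and $K-I$. This gives the first estimate and the bound on $G$. By (3.1) it also gives $\|\mathbb D^j_sX_t\|_{12}\le M^c$.

The process $\mathbb D_s^jK$ vanishes before time $s$ and equals $-K_sA_j(X_s)$ at time $s$. Afterwards it solves the equation obtained by differentiating that of $K$. The displayed inequality therefore applies to it with $q=8$ and $\phi_u=\|K_u\|\|\mathbb D_s^jX_u\|$. The product rule now bounds $\mathbb D_s^jG_t$. ∎

### 3.2 Lower bounds for the Malliavin matrix

For a possibly empty word $\alpha=(\alpha_1,\dots,\alpha_l)$ in the letters $0,\dots,d$, let $|\alpha|$ be $l$ plus the number of zeros in $\alpha$. For an adapted process $Z$, let

$$I_\alpha[Z](t)=\int_0^t\int_0^{t_1}\!\!\cdots\int_0^{t_{l-1}}Z_{t_l}\,dW_{t_l}^{\alpha_l}\cdots dW_{t_1}^{\alpha_1},\qquad I_\emptyset[Z]=Z,\qquad I_\alpha=I_\alpha[1].$$

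Itô's isometry and Minkowski's inequality give

$$\|I_\alpha[Z](t)\|_2\le t^{|\alpha|/2}\sup_{s\le t}\|Z_s\|_2. \tag{3.3}$$

**Lemma 3.3.** *There is $\gamma\in(0,1)$, depending only on $r$, such that for all $h\in(0,1]$ and all $F=\sum_{|\alpha|\le2r}a_\alpha I_\alpha$ with real coefficients,*

$$\mathbb P\Big(\int_0^hF(t)^2\,dt\ge\gamma h^{2r+1}\sum_\alpha a_\alpha^2\Big)\ge\gamma.$$

*Proof of Lemma 3.3.* Let $S=\int_0^hF(t)^2\,dt$. Suppose that $\alpha$ has the nonzero letters $j_1,\dots,j_q$, with $k_0,\dots,k_q$ zeros before, between, and after them. Integrating out the time variables yields

$$I_\alpha(t)=\int_{t>s_1>\dots>s_q>0}\ \prod_{i=0}^q\frac{(s_i-s_{i+1})^{k_i}}{k_i!}\,dW_{s_q}^{j_q}\cdots dW_{s_1}^{j_1},\qquad s_0=t,\quad s_{q+1}=0.$$

By Itô's isometry, words with different sequences $(j_1,\dots,j_q)$ are orthogonal in $L^2(\Omega\times[0,1])$. For a fixed sequence, the Gram matrix is that of distinct monomials in the $q+1$ gaps $s_i-s_{i+1}$ on the unit simplex. It is positive definite and depends only on $q$ and $r$.

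Since $q\le2r$, the full Gram matrix of $(I_\alpha)_{|\alpha|\le2r}$ is bounded below by some $\gamma_0>0$ which depends only on $r$. Brownian scaling therefore gives

$$\mathbb ES\ge\gamma_0\sum_\alpha h^{|\alpha|+1}a_\alpha^2\ge\gamma_0h^{2r+1}\sum_\alpha a_\alpha^2.$$

Each $F(t)$ lies in the sum of the Wiener chaoses of order at most $2r$. Hypercontractivity gives $\|F(t)\|_4\le3^r\|F(t)\|_2$ (cf. [13, Chapter 5]). Thus $\|S\|_2\le9^r\,\mathbb ES$ by Minkowski's inequality. The Paley–Zygmund inequality now gives $\mathbb P(S\ge\frac12\mathbb ES)\ge\frac14 81^{-r}$. ∎

**Lemma 3.4.** *Let $\mathcal H(x)\ge1/(2M)$, let $\|\xi\|=1$, and let $h$ be small. Then $\mathbb P(\langle\xi,\Gamma_h\xi\rangle\ge h^{2r+2})\ge\gamma/2$.*

*Proof of Lemma 3.4.* One of the brackets $V$ in the definition of $\mathcal H$ satisfies $|\langle\xi,V(x)\rangle|\ge M^{-c}$. Let $\sigma_i$ be its innermost field, and put

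$$Z_t^\alpha=\langle\xi,K_t(\mathcal L_{\alpha_l}\cdots\mathcal L_{\alpha_1}\sigma_i)(X_t)\rangle,\qquad a_\alpha=Z_0^\alpha.$$

Substitute $[\sigma_0,\cdot\,]=\mathcal L_0-\frac12\sum_{j\ge1}\mathcal L_j^2$ in $V$. This writes $\langle\xi,V(x)\rangle$ as a combination of at most $(d+1)^r$ numbers $a_\alpha$ with $|\alpha|\le2r$, with coefficients in $[-1,1]$. Hence $\sum_{|\alpha|\le2r}a_\alpha^2\ge M^{-c}$.

By (3.2), we have $I_\alpha[Z^\alpha]=a_\alpha I_\alpha+\sum_{j=0}^dI_{(\alpha,j)}[Z^{(\alpha,j)}]$. Starting from the empty word, apply this identity to every term with $|\alpha|\le2r$. We obtain

$$Z^\emptyset=\sum_{|\alpha|\le2r}a_\alpha I_\alpha+\varrho,$$

where $\varrho$ is a sum of at most $M^c$ terms $I_\alpha[Z^\alpha]$ with $|\alpha|\in\{2r+1,2r+2\}$. These terms involve at most $2r+2$ derivatives of the coefficients. Lemma 3.2 and (3.3) therefore give $\mathbb E\int_0^h\varrho^2\,dt\le M^ch^{2r+2}$.

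Let $s=\gamma h^{2r+1}\sum_{|\alpha|\le 2r}a_\alpha^2\ge M^{-c}h^{2r+1}$. For small $h$, Markov's inequality gives

$$\mathbb P\Big(\int_0^h\varrho^2\,dt>\frac s4\Big)\le M^ch\le\frac\gamma2.$$

Combine this with Lemma 3.3 and the triangle inequality in $L^2([0,h])$. With probability at least $\gamma/2$,

$$\langle\xi,\Gamma_h\xi\rangle\ge\int_0^h(Z_t^\emptyset)^2\,dt\ge\frac s4\ge h^{2r+2}.\qquad∎$$

Lemma 3.4 treats one direction at a time and succeeds with a probability that does not depend on $d$. We now apply it repeatedly to whichever direction is currently the worst. Each success multiplies a determinant by $3/2$, and this cannot happen often.

**Proposition 3.5.** *Let $\mathcal H(x)\ge1/M$ and let $\tau$ be small. Then $\mathbb P(\lambda_{\min}(\Gamma_\tau)<\tau^{4r+5})\le\tau^{1/2}$.*

*Proof of Proposition 3.5.* Let $\delta=\tau^{4r+5}$, $n=\lceil1/\tau\rceil$, and $h=\tau/n$. Then $h$ is small and $h\ge\tau^2/2$, so $h^{2r+2}\ge4\delta$. Put $\Theta_k=\log\det(I+\Gamma_{kh}/\delta)$ and

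$$E_k=\{\lambda_{\min}(\Gamma_{kh})<\delta,\ \ \mathcal H(X_{kh})\ge1/(2M),\ \ \|J_{kh}\|\le2\}.$$

The sequence $\Theta_k$ is nondecreasing and starts at $0$. By the flow property,

$$\Delta_k:=\Gamma_{(k+1)h}-\Gamma_{kh}=K_{kh}\Gamma'K_{kh}^*,$$

where, given the past $\mathcal F_{kh}$, the matrix $\Gamma'$ has the law of $\Gamma_h$ for the starting point $X_{kh}$.

Condition on $\mathcal F_{kh}$ and suppose that $E_k$ occurs. Take a unit vector $\xi$ with $\langle\xi,\Gamma_{kh}\xi\rangle<\delta$. Since $\|K_{kh}^*\xi\|\ge\frac12$, Lemma 3.4 shows that $\langle\xi,\Delta_k\xi\rangle\ge\delta$ with conditional probability at least $\gamma/2$. In that case, with $A=\delta I+\Gamma_{kh}$,

$$e^{\Theta_{k+1}-\Theta_k}=\det(I+A^{-1/2}\Delta_kA^{-1/2})\ge1+\frac{\langle\xi,\Delta_k\xi\rangle}{\langle\xi,A\xi\rangle}\ge\frac32.$$

Sum over $k$, and use Jensen's inequality together with $\mathbb E\|\Gamma_\tau\|\le M^c\tau\le1$. This gives

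$$\frac\gamma2\log\Big(\frac32\Big)\sum_{k=0}^{n-1}\mathbb P(E_k)\le\mathbb E\Theta_n\le d\log(1+1/\delta).$$

By Lemma 3.2 and the Lipschitz continuity of $\mathcal H$, the last two conditions in $E_k$ hold for all $k<n$ outside an event of probability at most $M^c\tau$. Outside this event, $\lambda_{\min}(\Gamma_\tau)<\delta$ implies every $E_k$. Consequently,

$$\mathbb P(\lambda_{\min}(\Gamma_\tau)<\delta)\le M^c\tau+\frac1n\sum_{k=0}^{n-1}\mathbb P(E_k)\le M^c\tau\log(1/\tau)\le\tau^{1/2}.\qquad∎$$

### 3.3 Gradient estimates

**Proposition 3.6.** *Let $\tau$ be small, $x\in\mathbb R^d$, and $f\in C_b^1(\mathbb R^d)$.*

*(a) If $\Lambda(x)\le\log M$, then $\|\nabla P_\tau f(x)\|\le(eM)^\tau\|\nabla f\|_\infty$.*

*(b) If $\mathcal H(x)\ge1/M$, then $\|\nabla P_\tau f(x)\|\le\tau^{-c}\|f\|_\infty+\tau^{1/8}\|\nabla f\|_\infty$.*

*Proof of Proposition 3.6.* Fix a unit vector $\xi$, and recall that $\langle\nabla P_\tau f(x),\xi\rangle=\mathbb E\langle\nabla f(X_\tau),J_\tau\xi\rangle$.

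For (a), let $m(t)=\mathbb E\|J_t\xi\|^2$. Itô's formula, the Lipschitz continuity of $\Lambda$, and Lemma 3.2 give for $t\le\tau$ that

$$m'(t)\le2\,\mathbb E\big[\Lambda(X_t)\|J_t\xi\|^2\big]\le2m(t)\log M+M^c\tau^{1/2}\le2m(t)\log M+1.$$

Thus $m(\tau)\le M^{2\tau}(1+\tau)\le(eM)^{2\tau}$, which proves (a).

For (b), let $\beta=\tau^{4r+6}$, $\eta=(\Gamma_\tau+\beta I)^{-1}\xi$, and $v_t=G_t^*\eta$. By (3.1),

$$\int_0^\tau(\mathbb D_tX_\tau)v_t\,dt=J_\tau\Gamma_\tau\eta=J_\tau\xi-\beta J_\tau\eta.$$

Let $\operatorname{div}v$ be the Skorokhod integral of $v$. Integration by parts gives

$$\langle\nabla P_\tau f(x),\xi\rangle=\mathbb E[f(X_\tau)\operatorname{div}v]+\mathbb E\langle\nabla f(X_\tau),\beta J_\tau\eta\rangle. \tag{3.4}$$

To justify this step and bound the first term, we use (cf. [17, Proposition 1.3.1])

$$\mathbb E|\operatorname{div}v|^2\le\mathbb E\int_0^\tau\|v_t\|^2\,dt+\sum_{j=1}^d\mathbb E\int_0^\tau\!\!\int_0^\tau\|\mathbb D_s^jv_t\|^2\,ds\,dt.$$

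Here $\|\eta\|\le1/\beta$, and

$$\mathbb D_s^j\eta=-(\Gamma_\tau+\beta I)^{-1}(\mathbb D_s^j\Gamma_\tau)\eta,\qquad\|\mathbb D_s^j\Gamma_\tau\|\le2\int_0^\tau\|G_u\|\|\mathbb D_s^jG_u\|\,du.$$

Lemma 3.2 and Hölder's inequality therefore give $\|\operatorname{div}v\|_2\le M^c\beta^{-2}\le\tau^{-c}$.

For the second term, note that $\|\beta\eta\|\le1$ always, and $\|\beta\eta\|\le\tau$ when $\lambda_{\min}(\Gamma_\tau)\ge\tau^{4r+5}$. Proposition 3.5 thus gives $\|\beta\eta\|_2\le2\tau^{1/4}$. Since $\|J_\tau\|_2\le2$, the second term in (3.4) is at most $4\tau^{1/4}\|\nabla f\|_\infty\le\tau^{1/8}\|\nabla f\|_\infty$. ∎

**Corollary 3.7.** *Let $R>0$ and assume that $\min\{e^\Lambda,1/\mathcal H\}\le M$ on $[-R,R]^d$. Let $\pi$ be the projection onto this cube, let $\tau$ be small, and let $Qf=(P_\tau f)\circ\pi$. Then for all bounded Lipschitz functions $g$ and all $k\in\mathbb N_0$,*

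$$\operatorname{Lip}(Q^kg)\le(eM)^{k\tau}\max\{\operatorname{Lip}(g),\,2\tau^{-c}\|g\|_\infty\}.$$

*Proof of Corollary 3.7.* At each point of the cube, one of the two parts of Proposition 3.6 applies. The cube is convex and $\operatorname{Lip}(\pi)=1$. Hence

$$\operatorname{Lip}(Qf)\le\max\big\{(eM)^\tau\operatorname{Lip}(f),\ \tau^{-c}\|f\|_\infty+\tfrac12\operatorname{Lip}(f)\big\}$$

for $f\in C_b^1$. By mollification, this holds for all bounded Lipschitz functions $f$. Since $\|Q^kg\|_\infty\le\|g\|_\infty$, the claim follows by induction. ∎

**Corollary 3.8.** *If $\mathcal H\ge1/M$ on $\mathbb R^d$, then $\|\nabla P_tf\|_\infty\le(M/\min\{t,1\})^c\|f\|_\infty$ for all $t>0$ and $f\in C_b^1$.*

*Proof of Corollary 3.8.* Let $\tau=\min\{t,M^{-c}\}$ be small. Put $\tau_j=2^{-j}\tau$, $g=P_{t-\tau}f$, and $\ell_j=\|\nabla P_{\tau_j}g\|_\infty$. The sequence $\ell_j$ is bounded by $2\|\nabla g\|_\infty$. Proposition 3.6(b), applied to $P_{\tau_j}g$, gives

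$$\ell_{j-1}\le\tau_j^{-c}\|f\|_\infty+2^{-j/8}\ell_j.$$

Iterating yields $\ell_0\le\tau^{-c}\|f\|_\infty\sum_{j\ge1}2^{cj-j(j-1)/16}$. The series converges to a number that depends only on $r$. ∎

## 4 Kolmogorov PDEs

Theorem 4.1 combines Theorem 2.4 with Corollary 3.7 and gives the positive half of Theorem 1.1. Proposition 4.2 supplies the negative half. Corollary 4.3 applies the same example to the abstract setting of [8].

### 4.1 DNN approximations below the threshold

**Theorem 4.1.** *Let $T,\kappa>0$ and $r\in\mathbb N_0$. Consider an admissible family such that for all $d\in\mathbb N$, $R\ge1$, $x\in[-R,R]^d$,*

$$\min\{\exp(\Lambda_d(x)),\,1/\mathcal H_d(x)\}\le\kappa(dR)^\kappa.$$

*Then the conclusion of Theorem 1.1(ii) holds for this family.*

*Proof of Theorem 4.1.* Enlarge $\kappa$ so that (A1)–(A3) hold with $k=2r+2$. Fix $d$ and $\varepsilon$, and drop the index $d$. The letter $C$ denotes constants independent of $d$, $\varepsilon$, and $R$. A quantity is called *polynomial* if it is at most $(2d/\varepsilon)^C$.

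*Step 1: truncation.* Let $R\ge1$, let $\pi$ be the projection onto $[-R,R]^d$, and let $g=\varphi\circ\pi$. Fix a smooth function $\chi\colon\mathbb R\to[0,1]$ which equals $1$ on $(-\infty,2]$ and $0$ on $[4,\infty)$. Let $\tilde b$ and $\tilde\sigma$ be the products of $b$ and $\sigma$ with $\chi(\|x\|^2/(dR^2))$. They agree with $b$ and $\sigma$ near the cube.

By (A2), the truncated coefficients satisfy Setting 3.1 and the hypothesis of Corollary 3.7 with $M=(2dR)^C$. Let $\tilde X$ and $P_t$ be their diffusion and semigroup. Choose $N=\lceil TM^c\rceil$ so that $\tau=T/N$ is small, and let $Qf=(P_\tau f)\circ\pi$.

Fix an integer $q\ge\kappa+1$ and let $V(x)=(d^\kappa+\|x\|^2)^q$. By (A1), the generator of the original diffusion $X$ maps $V$ to a function bounded above by $CV$. Thus $e^{-Ct}V(X_t)$ is a supermartingale. For starting points in $[0,1]^d$, the event $E=\{\sup_{t\le T}\|X_t\|\ge R\}$ therefore satisfies

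$$\mathbb P(E)\le(2d)^CR^{-2q},\qquad\text{and also}\qquad\mathbb E|\varphi(X_T)|^2\le(2d)^C.$$

Drive the Markov chain with kernel $Q$ by the same Brownian motion as $X$. By local uniqueness, it agrees with $(X_{k\tau})_{k\le N}$ outside $E$. Hence, for $x\in[0,1]^d$,

$$|u(T,x)-Q^Ng(x)|\le\mathbb E\big[(|\varphi(X_T)|+\kappa(dR)^\kappa)1_E\big]\le(2d)^C/R.$$

Choose a polynomial $R$ for which this is at most $\varepsilon$. Then $M$, $N$, and $1/\tau$ are polynomial.

*Step 2: weak stability.* By (A2), $\|g\|_\infty$ and $\operatorname{Lip}(g)$ are polynomial. Corollary 3.7 therefore gives (2.1) with a polynomial $\ell\ge1$. Put $\delta=\varepsilon/(2N\ell)$ and $m=\lceil\delta^{-2}\rceil$.

*Step 3: emulation of one step.* The functions $\tilde b$ and $\tilde\sigma_i$ do not change if their argument is first projected onto $[-2dR,2dR]^d$. On that cube they are built from $b$ and $\sigma_i$, squares, the function $\chi$, and products. All intermediate values and Lipschitz constants are polynomial. By (A3) and Lemma 2.2, circuits of polynomial size thus approximate $\tilde b$ and $\tilde\sigma_i$ within $\delta$ on all of $\mathbb R^d$. Similarly, a circuit $\mathbf g$ of polynomial size approximates $g$ within $\varepsilon$.

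Let $Y$ be the time-continuous Euler scheme on $[0,\tau]$ with $m$ steps, whose coefficients are these circuits. Start both $Y$ and $\tilde X$ at $\pi(x)$. The map $\mathbf f\colon x\mapsto Y_\tau$ is a circuit of polynomial size, in which the Brownian increments enter through the weights.

Let $\underline t$ be the last grid point not exceeding $t$. At time $t$, each coefficient of $\tilde X$ differs from the corresponding coefficient of $Y$ by at most

$$M\|\tilde X_t-\tilde X_{\underline t}\|+M\|\tilde X_{\underline t}-Y_{\underline t}\|+\delta.$$

By Itô's isometry, the finite number $a=\sup_{t\le\tau}\mathbb E\|\tilde X_t-Y_t\|^2$ satisfies $a\le M^c\tau(m^{-1}+a+\delta^2)$. As $\tau$ is small, $a\le2\delta^2$. Therefore $|Qf(x)-\mathbb Ef(\mathbf f(x))|\le2\delta\operatorname{Lip}(f)$.

*Step 4: conclusion.* Theorem 2.4 provides a circuit of polynomial size which is within $2N\ell\delta+2\varepsilon=3\varepsilon$ of $Q^Ng$. On $[0,1]^d$ it is within $4\varepsilon$ of $u(T,\cdot)$. Replace $\varepsilon$ by $\varepsilon/4$ and apply Lemma 2.2(b). ∎

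### 4.2 Lower bounds above the threshold

We hide an arbitrary table of $2^n$ bits in a part of the drift of size $e^{-n}$. A DNN approximating the drift may ignore this part until the accuracy is so fine that it can afford to store the table. The flow first contracts one coordinate by the factor $e^{-n}$, then writes a table entry into it, and finally expands it again. The Euler scheme, which evaluates the drift exactly, follows this with a small relative error.

**Proposition 4.2.** *Let $T>0$. There are $\mathfrak c\ge3$ and $C_0,C_1,\ldots>0$, depending only on $T$, with the following property. Let $n,d\in\mathbb N$ satisfy $\mathfrak c\le n\le d-2$, and let*

$$\sigma=\operatorname{diag}(d^{-3},\dots,d^{-3},e^{-\mathfrak cn},e^{-\mathfrak cn}),\qquad\varphi(x)=\max\{-3,\min\{x_d,3\}\}.$$

*Then there is a smooth drift $b$ such that:*

*(a) $\operatorname{Lip}(b)\le\mathfrak cn$, and $\|D^kb\|_\infty\le C_kn$ for all $k\in\mathbb N_0$;*

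*(b) for every $\varepsilon\in(0,1]$ there is $\mathbf b$ with $\|b-\mathbf b\|_\infty\le\varepsilon$ and $\mathcal U(\mathbf b)\le(d/\varepsilon)^{\mathfrak c}$;*

*(c) $\|u(T,x)-\mathcal M_{d,N}(x)\|_2\le\mathfrak c\,d\,N^{-1/4}$ for all $N\in\mathbb N$, $x\in[0,1]^d$;*

*(d) every circuit $f$ with $\|u(T,\cdot)-f\|_{L^1([0,1]^d)}\le\frac1{100}$ satisfies $d+\mathcal U(f)>2^{n/5}$.*

*Proof of Proposition 4.2.* In this proof, $C$ denotes constants which depend only on $T$. We choose $\mathfrak c$ last. Write $x=(y,s,z)\in\mathbb R^{d-2}\times\mathbb R\times\mathbb R$. Fix smooth functions as follows:

- $\vartheta\colon\mathbb R\to[0,1]$ equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$;
- $H\colon\mathbb R\to[0,1]$ is supported in $(1,3)$ and equals $1$ on $[\frac32,\frac52]$;
- $\zeta\ge0$ is supported in $(\frac32,\frac52)$ and has integral $1$;
- $\psi$ has compact support and $\psi(z)=z$ on $[-3,3]$.

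Let $\rho(t)=\vartheta(16nt)\,\vartheta(8n-16nt)$. For a table $\omega\colon\{0,1\}^n\to\{0,1\}$, to be chosen in Step 4, define

$$g(y)=\sum_{v\in\{0,1\}^n}\omega(v)\,\vartheta\Big(1-n+\sum_{i=1}^n\rho\big(y_i-\tfrac{v_i}2\big)\Big),$$

$$b(y,s,z)=\frac3T\Big(0,\ 1,\ e^{-n}\zeta(s)g(y)-nH'(s)\psi(z)\Big).$$

*Step 1: proof of (a) and (b).* The summand with index $v$ vanishes unless $y_i-v_i/2\in(0,\frac12)$ for all $i\le n$. These regions are disjoint. Hence $0\le g\le1$, and the partial derivatives of $g$ of order $k$ are $O_k(n^k)$. Thus $\|D^kg\|_\infty=O_k(n^{2k})$. The factor $e^{-n}$ absorbs this bound, and (a) follows.

By Lemma 2.2(c), the term $nH'(s)\psi(z)$ can be approximated at a cost polynomial in $n/\varepsilon$. If $\frac3T\|\zeta\|_\infty e^{-n}\le\varepsilon/2$, we omit the term containing $g$. Otherwise $2^n\le C/\varepsilon$. We then approximate each of the $2^n$ summands of $g$ within $2^{-n}\varepsilon/C$, and multiply their sum approximately by $\zeta(s)$. This again has polynomial cost, which proves (b).

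*Step 2: the equation without noise in $(s,z)$.* A superscript $0$ will indicate that the last two entries of $\sigma$ are replaced by zero. Let $x\in[0,1]^d$ and write $X_t^0=(y_t,s_t,z_t)$. Then $s_t=s+3t/T$, and $y_t-y$ is $d^{-3}$ times a Brownian motion. The bound on the partial derivatives of $g$ gives

$$\mathbb E|g(y_t)-g(y_{t'})|\le Cn^2d^{-3}|t-t'|^{1/2}\le Cd^{-1}|t-t'|^{1/2}. \tag{4.1}$$

Let $w_t=e^{nH(s_t)}z_t$. Since $H=1$ on the support of $\zeta$, we have $\dot w_t=\frac3T\zeta(s_t)g(y_t)$ as long as $|z_t|\le3$. Moreover, $w_0=z$ and $\frac3T\int_0^T\zeta(s_t)\,dt=1$. Therefore $0\le z_t\le w_t\le2$ throughout, and $z_T=w_T$. It follows that

$$u^0(T,x)=z+\frac3T\int_0^T\zeta(s_t)\,\mathbb Eg(y_t)\,dt,\qquad|u^0(T,x)-z-g(y)|\le\frac Cd. \tag{4.2}$$

Next consider the Euler scheme $Y_j^0=(\hat y_j,\hat s_j,\hat z_j)$ with $N$ steps. Its components $\hat y_j$ and $\hat s_j$ are exact. Let $\Delta=3/N$ and $\hat w_j=e^{nH(\hat s_j)}\hat z_j$. If $|\hat w_j|\le3$, then $|\hat z_j|\le3$ and

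$$\hat w_{j+1}=e^{n(H(\hat s_{j+1})-H(\hat s_j))}\big[(1-n\Delta H'(\hat s_j))\hat w_j+\Delta\zeta(\hat s_j)g(\hat y_j)\big].$$

For $N\ge n$, the exponential equals $1+n\Delta H'(\hat s_j)+O(n^2\Delta^2)$. The terms of first order in $n\Delta$ cancel, and we obtain

$$|\hat w_{j+1}-\hat w_j-\Delta\zeta(\hat s_j)g(\hat y_j)|\le Cn^2N^{-2}.$$

Also, $\sum_j\Delta\zeta(\hat s_j)\le1+C/N$. If $N/n^2$ exceeds a suitable constant, induction therefore shows that $|\hat w_j|\le3$ for all $j\le N$. Then $\varphi(Y_N^0)=\hat w_N$.

Up to an error $Cn^2/N$, the number $\mathbb E\hat w_N-z$ is a Riemann sum for the integral term in (4.2). By (4.1), this Riemann sum has error at most $CN^{-1/2}$. Hence

$$|u^0(T,x)-\mathbb E\varphi(Y_N^0)|\le CnN^{-1/2}. \tag{4.3}$$

For the remaining values of $N$, (4.3) holds because $|\varphi|\le3$.

*Step 3: proof of (c).* Let $X$ and $Y$ be the solution and the Euler scheme with the full noise. The noise is additive, and $\operatorname{Trace}(\sigma\sigma^*)\le3$. By (a) and Gronwall's inequality, there is $C_*\ge1$, depending only on $T$, such that

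$$\mathbb E\|X_T-X_T^0\|+\mathbb E\|Y_N-Y_N^0\|\le e^{(C_*-\mathfrak c)n},\qquad\mathbb E\|X_T-Y_N\|\le e^{C_*n}N^{-1/2}. \tag{4.4}$$

Take $\mathfrak c\ge2C_*$. If $N\le e^{4C_*n}$, then (4.3) and the first bound in (4.4) show that $|u(T,x)-\mathbb E\varphi(Y_N)|\le CnN^{-1/4}$. If $N>e^{4C_*n}$, the second bound in (4.4) shows that this difference is at most $N^{-1/4}$. The statistical error is at most $3N^{-1/2}$. This proves (c).

*Step 4: proof of (d).* Let $U=\lfloor2^{n/5}\rfloor-d$. We may assume that $U\ge0$. Identify $v\in\{0,1\}^n$ with $(v,0)\in\mathbb R^d$. By Lemma 2.3 and (V2), circuits $F$ with $U$ neurons produce at most $\exp(Cn2^{4n/5})$ tables of the form $v\mapsto1_{\{F(v)>1/2\}}$.

By Hoeffding's inequality, a uniformly random table differs from a given table in at most a quarter of its entries with probability at most $\exp(-2^n/8)$. Since $n\ge\mathfrak c$ and $\mathfrak c$ is large, we can choose $\omega$ so that it differs from each of the above tables in more than a quarter of its entries.

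For large $\mathfrak c$, (4.2) and (4.4) give $|u(T,x)-z-g(y)|\le\frac1{100}$ on $[0,1]^d$. Suppose that $f$ satisfies the hypothesis of (d) and $\mathcal U(f)\le U$. Then $\tilde f(x)=f(x)-z$ is within $\frac1{50}$ of $g$ in $L^1([0,1]^d)$. Let

$$\mathcal B=\big[\tfrac1{16n},\tfrac12-\tfrac1{16n}\big]^n\times[0,1]^{d-n}.$$

The boxes $\mathcal B+v/2$ are disjoint subsets of the unit cube. Their total volume is $(1-\frac1{4n})^n\ge\frac34$, and $g=\omega(v)$ on $\mathcal B+v/2$. Hence some $a\in\mathcal B$ satisfies

$$2^{-n}\sum_v|\tilde f(a+v/2)-\omega(v)|\le\tfrac43\cdot\tfrac1{50}<\tfrac18.$$

The function $F(x)=\tilde f(a+x/2)$ is a circuit with $U$ neurons. Its table differs from $\omega$ in fewer than a quarter of the entries. This contradicts the choice of $\omega$ and proves (d). ∎

### 4.3 Consequences

*Proof of Theorem 1.1.* Theorem 4.1 shows that (i) implies (ii), and (ii) clearly implies (iii). Now assume that (i) fails, and put

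$$n_d=\min\{d-2,\lfloor\mathfrak c^{-1}\log S_d\rfloor\}.$$

Then $\limsup_{d\to\infty}n_d/\log d=\infty$. If $n_d\ge\max\{\mathfrak c,\log d\}$, take $(b_d,\sigma_d,\varphi_d)$ from Proposition 4.2 with $n=n_d$. In this case $e^{-\mathfrak cn_d}\le d^{-3}$, so that

$$\max\{\exp(\Lambda_d),1/\mathcal H_d\}\le e^{\mathfrak cn_d}\le S_d.$$

For all other $d$, take $b_d=0$, $\sigma_d=I$, and the same $\varphi_d$. Then the maximum equals $1$ and the Euler scheme is exact.

This family is admissible by items (a) and (b) of Proposition 4.2 and Lemma 2.2(b). It satisfies (1.3) by item (c). By item (d), the accuracy in (iii) requires more than $2^{n_d/5}-d$ parameters along a sequence with $n_d/\log d\to\infty$. Thus (iii) fails. ∎

**Corollary 4.3.** *There are objects which satisfy all hypotheses of [8, Theorem 2.3], with $\nu_d$ the uniform distribution on $[0,1]^d$, but not its conclusion. For large $d$, every DNN which approximates their target function within $\frac1{100}$ in $L^1(\nu_d)$ has more than $2^{(d-2)/5}-d$ parameters.*

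*Proof of Corollary 4.3.* We use the notation and the equation numbers of [8]. For $d\ge\mathfrak c+2$, take the PDE from Proposition 4.2 with $n=d-2$. For smaller $d$, take $b_d=0$, $\sigma_d=I$, and the same $\varphi_d$. The target function is $u_d(T,\cdot)$.

Let $p=2$, $\theta=1$, and $M_N=N$. Let the $Z_n^{N,d,m}$ be the increments of independent copies of $\sigma_dW$ over steps of length $T/N$. Put

$$f_{N,d}(z,x)=x+z+\tfrac TN1_{\{N\ge d\}}\,b_d(x),\qquad g_{N,d}(x_1,\dots,x_N)=\frac1N\sum_{i=1}^N\varphi_d(x_i).$$

Condition (2.9) holds with $\mathfrak n_0=\frac14$ and $\mathfrak d_0=1$. For $N\ge d$ this is Proposition 4.2(c), and for $N<d$ it follows from $|\varphi_d|\le3$. Condition (2.10) holds with $\mathfrak d_1=1$. Condition (2.13) holds for every $\mathfrak C\ge1+\mathfrak cT$.

The set $\mathbf N$ in that theorem is arbitrary. Let it consist of all pairs $(f,U)$ with $U\in\mathbb N$ and $\mathcal U(f)\le U$. Put $\mathcal R(f,U)=f$, $\mathcal P(f,U)=U$, and $\mathcal D(f,U)=(U,U)$. Let $\mathfrak N_{d,\varepsilon}$ consist of the pairs with $f\colon\mathbb R^d\to\mathbb R^d$, and let $\mathfrak I_d=(\mathrm{id},1)$.

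Define $\mathbf f^{N,d}_{\varepsilon,z}$ by replacing $b_d$ in $f_{N,d}$ with the circuit from Proposition 4.2(b). That circuit is bounded by $C_0d+1$, so (2.11) and (2.12) hold. The function $g_{N,d}$ is itself a circuit with $2N$ neurons, which gives (2.14) and (2.15).

Composition with $\mathbf f^{N,d}_{\varepsilon,z}$ can be charged $\lceil(d/\varepsilon)^{\mathfrak c}\rceil$ additional neurons, independently of $z$. Applying $g_{N,d}$ to $N$ circuits with $U$ neurons each costs $N(U+2)$ neurons in total. The two remaining hypotheses therefore hold with $\mathfrak n_1=0$, $\mathfrak n_2=1$, and $\mathfrak d_3=\mathfrak e=\mathfrak c$.

The conclusion of the theorem would give circuits of size polynomial in $d$ with $L^2(\nu_d)$-error at most $\frac1{100}$. Proposition 4.2(d) excludes this and, with Lemma 2.2(b), gives the stated lower bound. ∎

## References

1. Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *Adv. Neural Inf. Process. Syst.* 24 (2011).
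2. M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations.* Cambridge University Press, 1999.
3. V. Bally and D. Talay. The law of the Euler scheme for stochastic differential equations I. *Probab. Theory Related Fields* 104 (1996).
4. A. R. Barron. Neural net approximation. *Proc. 7th Yale Workshop on Adaptive and Learning Systems* (1992).
5. J. Bedrossian and K. Liss. Quantitative spectral gaps and uniform lower bounds in the small noise limit for Markov semigroups generated by hypoelliptic stochastic differential equations. arXiv:2007.13297.
6. P. A. Cioica-Licht, M. Hutzenthaler, and P. T. Werner. Deep neural networks overcome the curse of dimensionality in the numerical approximation of semilinear partial differential equations. arXiv:2205.14398.
7. P. Grohs, F. Hornung, A. Jentzen, and P. von Wurstemberger. A proof that artificial neural networks overcome the curse of dimensionality in the numerical approximation of Black–Scholes partial differential equations. *Mem. Amer. Math. Soc.* 284 (2023).
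8. P. Grohs, A. Jentzen, and D. Salimova. Deep neural network approximations for Monte Carlo algorithms. arXiv:1908.10828 (August 2019).
9. M. Hairer, M. Hutzenthaler, and A. Jentzen. Loss of regularity for Kolmogorov equations. *Ann. Probab.* 43 (2015).
10. M. Hairer and J. C. Mattingly. Ergodicity of the 2D Navier–Stokes equations with degenerate stochastic forcing. *Ann. of Math.* 164 (2006).
11. J. Han, A. Jentzen, and W. E. Solving high-dimensional partial differential equations using deep learning. *Proc. Natl. Acad. Sci. USA* 115 (2018).
12. A. Jacot. Polynomial speedup in diffusion models with the multilevel Euler–Maruyama method. arXiv:2603.24594.
13. S. Janson. *Gaussian Hilbert Spaces.* Cambridge University Press, 1997.
14. A. Jentzen, D. Salimova, and T. Welti. A proof that deep artificial neural networks overcome the curse of dimensionality in the numerical approximation of Kolmogorov partial differential equations with constant diffusion and nonlinear drift coefficients. arXiv:1809.07321.
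15. S. Kusuoka and D. Stroock. Applications of the Malliavin calculus II. *J. Fac. Sci. Univ. Tokyo Sect. IA Math.* 32 (1985).
16. I. Mukhammadiev and D. Salimova. Residual neural networks overcome the curse of dimensionality for semilinear heat equations. arXiv:2609.03626.
17. D. Nualart. *The Malliavin Calculus and Related Topics*, 2nd ed. Springer, 2006.
18. C. Reisinger and Y. Zhang. Rectified deep neural networks overcome the curse of dimensionality for nonsmooth value functions in zero-sum games of nonlinear stiff systems. arXiv:1903.06652.
19. C. Rey. Hörmander properties of discrete-time Markov processes. arXiv:2401.01167.
20. D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94 (2017).
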